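# Sharp Stability Bounds for Conditional Probabilities in Complete Empirical Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a database of conditional probabilities can be from the frequencies of a single population when it obeys the rules of probability only up to an error $\varepsilon$. The databases considered are *complete*: they assign a value, or an interval of width at most $\varepsilon$, to every Boolean property in every nonempty Boolean reference class over $N$ types of individuals. If every $r$ entries agree with some population to within $\varepsilon$, where $3\le r\le N$, the worst-case distance from a population is $\Theta(\min\{1,\varepsilon\log N/\log r\})$. We then show that chaining with a single two-premise rule, followed by checks on triples, removes the dependence on $N$. For small $\varepsilon$, the worst-case distance over all $N$ becomes $\Theta(\varepsilon\log\log(1/\varepsilon))$. This gives a conditional counterpart of the Kalton–Roberts theorem, with its optimal order of error.

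## 1 Introduction

Ng and Subrahmanian [1] introduced empirical programs, whose clauses bound the frequency of a property within a reference class. Properties and classes are arbitrary Boolean combinations of unary predicates. They test consistency globally, by solving constraints on the number of individuals of each type. They answer queries from a compiled program, obtained by chaining a few clauses at a time. How much such local reasoning can establish is a recurring question in probabilistic deduction [2, 3, 4].

The aim of this paper is to answer that question for databases that give a precise answer to every query. Suppose that all answers are known to within $\varepsilon$ and that local reasoning finds no conflict. Must there be one population in which all the answers are nearly correct?

For a single reference class the answer is yes. Kalton and Roberts [5] proved that a set function that is additive up to $\varepsilon$ lies within $45\varepsilon$ of an additive one, on any Boolean algebra. Conditional probabilities raise a different problem. An error of $\varepsilon$ in the unconditional probabilities leaves the frequencies in rare classes undetermined, while treating each class separately produces a different population for each class.

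The first contribution of this paper is an exact account of *checking*. If every $r$ entries agree with some population to within $\varepsilon$, then all entries agree with one population to within $O(\varepsilon\log N/\log r)$. Here $N$ is the number of types and $3\le r\le N$. The bound is optimal until it reaches a constant (Theorem 1). With $k$ unconstrained predicates, checks of bounded size therefore lose a factor of order $k$, and a constant loss requires checks on $2^{\Omega(k)}$ entries at once.

The second and main contribution shows that *chaining* does much better. One rule suffices: a range that holds in two disjoint classes holds in their union. If a complete program of width $\varepsilon$ survives chaining with this rule and checks on triples, then one population satisfies all its clauses to within
$$O(\varepsilon\log\log(1/\varepsilon)),$$
however many predicates there are and however rare the classes are (Theorems 2 and 3).

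The third contribution is a matching lower bound. The double logarithm cannot be removed, so the linear bound of the unconditional theory does not carry over.

## 2 Complete Empirical Programs

Fix $k$ unary predicates and a consistent *context*, that is, a set of ground clauses and universally quantified one-variable clauses as in [1]. A *type* is a truth assignment to the predicates that satisfies the universal clauses. Let $\Omega$ be the set of types and $N=|\Omega|\le 2^k$.

A Boolean combination of predicates denotes a subset of $\Omega$, and every subset arises in this way. The empirical clause $[c_1,c_2]\,F(X)\leftarrow G(X)$ bounds the frequency of $F\cap G$ within $G$.

**Definition 1** An *entry* is a pair $(A|B)$ with $A\subseteq B\subseteq\Omega$ and $B\ne\emptyset$. It is *trivial* if $A=\emptyset$ or $A=B$. A *population* is a function $\mu:\Omega\to(0,\infty)$. We write $\mu(A)=\sum_{x\in A}\mu(x)$ and $\mu(A|B)=\mu(A)/\mu(B)$. □

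Every type is inhabited, so no clause holds vacuously. A rational population can be scaled to a finite model of the context, with enough individuals of each type to interpret the constants. Since rational populations are dense, our upper bounds also hold for finite models.

**Definition 2** 1) A *complete program of width $\varepsilon$* assigns to each entry a nonempty closed interval $I(A|B)\subseteq[0,1]$ of length at most $\varepsilon$, with $I(\emptyset|B)=\{0\}$ and $I(B|B)=\{1\}$.

2) A *table* assigns to each entry a number $p(A|B)\in[0,1]$, with $p(\emptyset|B)=0$ and $p(B|B)=1$. Its distance from consistency is
$$\operatorname{dist}(p)=\inf_\mu\max_{(A|B)}|p(A|B)-\mu(A|B)|.\qquad\Box$$

**Definition 3** Let $p$ be a table.

1) It is *$\varepsilon$-coherent* if
$$|p(A\cup A'|B)-p(A|B)-p(A'|B)|\le\varepsilon,\qquad |p(A|C)-p(A|B)p(B|C)|\le\varepsilon$$
whenever $A,A'\subseteq B\subseteq C$, $A\cap A'=\emptyset$ and $B\neq\emptyset$. We call these the sum rule and the product rule.

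2) It is *$(r,\varepsilon)$-consistent* if, for any $r$ entries, some population agrees with $p$ on those entries to within $\varepsilon$.

3) It is *$\varepsilon$-conglomerable* if, for every entry $(A|B)$ and every partition $B_1,\dots,B_n$ of $B$,
$$\min_i p(A\cap B_i|B_i)-\varepsilon\le p(A|B)\le\max_i p(A\cap B_i|B_i)+\varepsilon.\qquad\Box$$

The parts of a partition are always nonempty. A $(3,\varepsilon)$-consistent table is $3\varepsilon$-coherent. A table at distance $d$ is $3d$-coherent and $2d$-conglomerable, so both conditions are necessary for approximate consistency.

**Example 1** Suppose that there are $n$ red types and $n$ blue types. Within a class $B$, give each blue type weight $1$ and each red type weight $s^\delta$, where $s$ is the number of red types in $B$. Lemma 4 will show that the resulting table is $O(\delta)$-coherent for every $n$. Yet red has frequency $1/2$ in each red–blue pair, and frequency $n^\delta/(1+n^\delta)$ in the union of $n$ disjoint pairs. □

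**Example 2** Disjunctions in the bodies of clauses are essential. Let $\Omega=\{0,1\}^3$ and allow only subcubes as reference classes. A class puts all its mass on $000$ if it contains $000$, and otherwise on $111$ if it contains $111$. The remaining classes are the vertices and edges of a hexagon. Orient the hexagon cyclically, and let each edge put all its mass on its head.

Coherence and conglomerability hold exactly for these classes. However, in every population the head of some edge has frequency at most $1/2$ in that edge. □

In the sequel, all implied constants are absolute. Unless stated otherwise, $\varepsilon$ is positive and smaller than a suitable absolute constant. We write $a\approx b$ for $a=(1+O(\varepsilon))b$.

## 3 Approximate Models

### 3.1 Sizes of Reference Classes

We first assign a size to every class, in such a way that the table consists approximately of ratios of sizes.

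**Definition 4** A *size function* is a set function $\Phi$ on $\Omega$ that vanishes at $\emptyset$ and is positive elsewhere. It *represents* $p$ if $p(A|B)=\Phi(A)/\Phi(B)+O(\varepsilon)$ for all entries. It has *defect $\beta$* if, for all disjoint nonempty $A$ and $B$,
$$2^{-\beta}\le\frac{\Phi(A\cup B)}{\Phi(A)+\Phi(B)}\le2^\beta.\qquad\Box$$

By the sum rule, a size function that represents an $O(\varepsilon)$-coherent table has defect $O(\varepsilon)$.

**Lemma 1** Let $\Phi$ have defect $\beta\le1/2$, and let $G_1,\dots,G_n$ partition $G$. If $q_t>0$ and $\sum_t q_t\le1$, then
$$\sum_t(q_t/2)^\beta\,\Phi(G_t)\le\Phi(G)\le\sum_t(2/q_t)^\beta\,\Phi(G_t).\tag{1}$$
Moreover, with $S=\sum_t\Phi(G_t)$ and $\bar t=\sum_t t\,\Phi(G_t)/S\le n$,
$$(2\bar t)^{-2\beta}\le\Phi(G)/S\le(2\bar t)^{2\beta}.\tag{2}$$

**Proof** By Kraft's inequality, the parts can be merged along a binary tree in which $G_t$ has depth at most $\lceil\log_2(1/q_t)\rceil$. Applying the defect bound at each node gives (1). For (2), take $q_t=1/(2t^2)$ and use Jensen's inequality. □

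**Lemma 2** Every $\varepsilon$-coherent table is represented by a monotone, subadditive size function.

**Proof** For $A\ne\emptyset$, replace $p(A|B)$ by $\max\{p(A|B),\varepsilon\}$. The new table is $4\varepsilon$-coherent, so after renaming $\varepsilon$ we may assume that these entries are positive. For nonempty $A,B$ put
$$\rho(A,B)=\frac{p(A|A\cup B)}{p(B|A\cup B)}.$$
Two uses of the product rule give, for every $U\supseteq A\cup B$,
$$|p(A|U)-\rho(A,B)\,p(B|U)|\le(1+\rho(A,B))\,\varepsilon.\tag{3}$$
Put $\gamma=152\varepsilon$. We claim that
$$\rho(A,B),\,\rho(B,C)\le2\quad\Longrightarrow\quad|\rho(A,C)-\rho(A,B)\rho(B,C)|\le\gamma.\tag{4}$$
Let $a,b,c$ be the values of $A,B,C$ given $A\cup B\cup C$. The sum rule gives $1\le a+b+c+4\varepsilon$. By (3), $b\le2c+3\varepsilon$ and $a\le4c+9\varepsilon$, so $c\ge1/8$. Now (3) for the pair $A,C$ gives $\rho(A,C)\le9$ and then $|a-\rho(A,C)c|\le10\varepsilon$. For the other two pairs it gives $|a-\rho(A,B)\rho(B,C)c|\le9\varepsilon$. This proves (4).

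Next, every nonempty family $\mathcal V$ of nonempty sets has a member $T$ with $\rho(A,T)\le2$ for all $A\in\mathcal V$. Choose $T$ to maximize the number of $B\in\mathcal V$ with $\rho(B,T)\le1$. For each $A$, one of these $B$ satisfies $\rho(A,B)\le1$, since otherwise $A$ would have a larger count than $T$. Then (4) applies.

Let $\mathcal V_0$ consist of all nonempty sets. As long as $\mathcal V_j\neq\emptyset$, choose such a member $T_j$ and put
$$\mathcal V_{j+1}=\{A\in\mathcal V_j:\rho(A,T_j)<1/2\}.$$
The process stops because $T_j\notin\mathcal V_{j+1}$. Set $\phi(\emptyset)=0$, $\phi(T_0)=1$ and $\phi(T_{j+1})=\rho(T_{j+1},T_j)\phi(T_j)$. For $A\in\mathcal V_j\setminus\mathcal V_{j+1}$, set $\phi(A)=\rho(A,T_j)\phi(T_j)$. Then
$$|\phi(A)/\phi(T_j)-\rho(A,T_j)|\le2\gamma\qquad(A\in\mathcal V_j).\tag{5}$$
This follows by downward induction on $j$. In passing from $j+1$ to $j$, the old error is multiplied by $\rho(T_{j+1},T_j)<1/2$, and (4) adds at most $\gamma$.

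Let $\emptyset\ne A\subseteq B$, so that $\rho(A,B)=p(A|B)$. Take the last $j$ with $A,B\in\mathcal V_j$. One of $\rho(A,T_j)$ and $\rho(B,T_j)$ is at least $1/2$, so (4) gives $\rho(B,T_j)\ge1/2-\gamma$. By (4) and (5),
$$|\phi(A)-p(A|B)\phi(B)|\le5\gamma\,\phi(T_j)\le20\gamma\,\phi(B).$$
Thus $\phi$ represents $p$, and it has defect $\beta=O(\varepsilon)$.

Finally, put $\psi=\phi^{1/(1+\beta)}$. Taking $q_t$ proportional to $\psi(G_t)$ in (1) gives $\psi(G)\le2^\beta\sum_t\psi(G_t)$ for every partition. Also $\psi(A)\le2^\beta\psi(B)$ for $A\subseteq B$. Let $\Phi(G)$ be the minimum of $\sum_t\psi(G_t)$ over all covers of $G$. Then $\Phi$ is monotone and subadditive, and $2^{-2\beta}\psi\le\Phi\le\psi$. Since $y^{1/(1+\beta)}=y+O(\beta)$ on $[0,2]$, the function $\Phi$ represents $p$. □

Whenever a coherent table is given, $\Phi$ will denote this function. To bring it closer to an additive function, we rescale it by a factor that varies slowly with size.

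**Definition 5** The *level* of $A$ is $\operatorname{lev}(A)=\lfloor\log_2\Phi(A)\rfloor$, with $\operatorname{lev}(\emptyset)=-\infty$. A *gauge* is a sequence of positive numbers $\omega_l$ with $\omega_{l+1}\approx\omega_l$ for all $l$. It defines a size function $\Psi$ by $\Psi(A)=\omega_{\operatorname{lev}(A)}\Phi(A)$ for $A\neq\emptyset$. □

**Lemma 3** 1) For every gauge, $\Psi$ represents $p$. Moreover, $\Psi(A)/\Psi(B)\le2\sqrt{\Phi(A)/\Phi(B)}$ for every entry $(A|B)$.

2) Disjoint nonempty sets of level less than $l$ can be arranged in groups whose unions have level exactly $l$, apart from at most one *leftover* group whose union has smaller level.

**Proof** 1) Let $y=\Phi(A)/\Phi(B)\in(0,1]$. The two levels differ by at most $\log_2(2/y)$. Hence $\Psi(A)/\Psi(B)$ lies between $y(2/y)^{-a}$ and $y(2/y)^a$ for some $a=O(\varepsilon)$. Both bounds are $y+O(\varepsilon)$ and at most $2\sqrt y$.

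2) Add sets to a group until its union has size at least $2^l$. By subadditivity, the size is then less than $2^{l+1}$. □

We call the operation in part 2 *gathering to level $l$*.

### 3.2 Tables That Pass Every Small Check

Both lower bounds use a generalization of Example 1. Let $N\ge4$ and $\delta>0$. Fix base weights $b(x)\in[1,2]$ and a set $R$ of $\lfloor N/2\rfloor$ red types. For $x\in B$, let $v_B(x)=b(x)|B\cap R|^\delta$ if $x$ is red, and $v_B(x)=b(x)$ otherwise. The *tilted table* is $p(A|B)=v_B(A)/v_B(B)$.

**Lemma 4** For a tilted table:

1) given any $r$ reference classes, one population agrees with all their entries to within $2\delta(1+\ln r)$;

2) $|p(A|B)-b(A|B)|\le\delta\ln N$ for every entry;

3) $\operatorname{dist}(p)\ge c\min\{1,\delta\ln N\}$ for an absolute constant $c>0$.

**Proof** Suppose that $\mu\le v_B$ on $B$ and $\mu(B)\ge(1-\theta)v_B(B)$. Then $p(\cdot|B)$ is a mixture in which $\mu(\cdot|B)$ has weight at least $1-\theta$, so the two differ by at most $\theta$. Taking $\mu=b$ proves part 2.

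For part 1, let the classes be $B_1,\dots,B_r$ and put $n_i=|B_i\cap R|$. For a red type in their union, let $s_x=\min\{n_i:x\in B_i\}$ and $\mu(x)=b(x)s_x^\delta$. Elsewhere let $\mu=b$. Then $\mu\le v_{B_i}$ on $B_i$.

At most $ry$ types have $s_x\le y$. Hence the fraction of $B_i\cap R$ on which $\ln(n_i/s_x)\ge u$ is at most $\min\{1,re^{-u}\}$. The mean of $\ln(n_i/s_x)$ on $B_i\cap R$ is therefore at most $1+\ln r$, and its $b$-weighted mean is at most twice that. Since $e^{-z}\ge1-z$, we may take $\theta=2\delta(1+\ln r)$.

For part 3, let $\mu$ be within $d$ of the table, where we may assume that $d$ is small. The entries for two-element classes give $\mu(x)/b(x)\le(1+O(d))\,\mu(y)/b(y)$ for all $x\in R$ and $y\notin R$. Hence $\mu(R|\Omega)\le b(R|\Omega)+O(d)$. But $b(R|\Omega)\in[1/4,2/3]$, and the odds of $p(R|\Omega)$ are $|R|^\delta$ times the odds of $b(R|\Omega)$. The bound on $d$ follows. □

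### 3.3 Consistency from Checks on $r$ Entries

**Lemma 5** Let $p$ be $(r,\varepsilon)$-consistent, where $r$ exceeds a suitable absolute constant, and let $m=\lfloor r^{1/4}\rfloor$. There is a gauge such that $\sum_t\Psi(G_t)\approx\Psi(G)$ for every partition of every set $G$ into at most $m$ parts.

**Proof** Let $\ell=\lceil4\log_2m\rceil$, and call the intervals $[i\ell,(i+1)\ell]$ *windows*. A partition *lies in* a window if its parts and their union all have levels in that window.

*Step 1: one window.* We find a gauge on a given window that works for all partitions with at most $m$ parts lying in it. Normalize its first value to $1$. Once the implied constants are fixed, the gauge conditions and the condition for one partition define a convex subset of $\mathbb R^\ell$. By Helly's theorem, it suffices to handle any $\ell+1$ partitions, with uniform constants.

In each of these partitions, order the parts by increasing $\Phi$ and put $U_t=G_1\cup\dots\cup G_t$. Let $\mathcal A$ consist of all the parts and all the sets $U_t$. Since $|\mathcal A|^2\le(2m(\ell+1))^2\le r$, some population $\mu$ agrees to within $\varepsilon$ with all entries $(A|A\cup B)$, where $A,B\in\mathcal A$. If the levels of $A$ and $B$ differ by at most one, each has size at least $\Phi(A\cup B)/5$, and therefore
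$$\mu(A)/\Phi(A)\approx\mu(B)/\Phi(B).$$

Call a level *occupied* if it is the level of a member of $\mathcal A$. For each occupied level $l$, choose such a member $A_l$ and put $e_l=\mu(A_l)/\Phi(A_l)$. Set $\omega_{l+1}/\omega_l=e_{l+1}/e_l$ when both levels are occupied, and $\omega_{l+1}=\omega_l$ otherwise. This is a gauge. For each maximal run of occupied levels there is a number $\kappa$ such that $\Psi(A)\approx\kappa\mu(A)$ for all $A\in\mathcal A$ in that run.

Consider one of the partitions. The sets $G_t$ and $U_t$ belong to the same run. Indeed, if $\operatorname{lev}(G_t)<l\le\operatorname{lev}(U_t)$, then the first $U_s$ of size at least $2^l$ has level $l$, by subadditivity and the ordering of the parts.

Let $V_1\subset\dots\subset V_a=G$ be the last sets $U_t$ in the successive runs, and let $V_0=\emptyset$. The parts that make up $V_i\setminus V_{i-1}$ have total $\Psi$-size
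$$\Psi(V_i)\bigl(1-\mu(V_{i-1}|V_i)+O(\varepsilon)\bigr)=\Psi(V_i)-\Psi(V_{i-1})+O(\varepsilon)\Psi(V_i).$$
The $V_i$ have distinct levels, so Lemma 3 gives $\sum_i\Psi(V_i)=O(\Psi(G))$. Summing over $i$ completes Step 1.

*Step 2: all partitions.* Rescale the gauges of the windows so that they agree at common endpoints. Consider any partition of a set $G$ into at most $m$ parts.

By Lemma 3, the parts of level below $\operatorname{lev}(G)-\ell$ have total $\Psi$-size at most $2\Psi(G)/m$. By (2), merging them into one set changes the total by at most
$$\bigl((2m)^{O(\varepsilon)}-1\bigr)\,2\Psi(G)/m=O(\varepsilon)\Psi(G).$$

Let $l$ be the multiple of $\ell$ with $\operatorname{lev}(G)-\ell<l\le\operatorname{lev}(G)$. Among the other parts, gather those of level below $l$ to level $l$. Each group is a partition lying in $[l-\ell,l]$. Set the leftover aside. The unions of the remaining groups, together with the parts of level at least $l$, form a partition lying in $[l,l+\ell]$, and we merge them as well.

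At most three sets remain, and we merge these using the defect bound. Each of these last three stages changes the total by a factor $1+O(\varepsilon)$. □

**Theorem 1** Let $N\ge4$, $3\le r\le N$ and $0<\varepsilon\le1$. The supremum of $\operatorname{dist}(p)$ over all $(r,\varepsilon)$-consistent tables on $N$ types is
$$\Theta\!\left(\min\left\{1,\ \frac{\varepsilon\log N}{\log r}\right\}\right).$$

**Proof** The lower bound follows from Lemma 4 with $\delta=\varepsilon/(2+2\ln r)$.

For the upper bound we may assume that $\varepsilon\log N/\log r$ is small. For large $r$, take $m$ and $\Psi$ from Lemma 5. For bounded $r$, take $m=2$ and $\Psi=\Phi$. Every set can be reduced to singletons by $d=\lceil\log N/\log m\rceil$ rounds of splitting into at most $m$ parts. Thus the population $\mu(x)=\Psi(\{x\})$ satisfies $\mu(G)=(1+O(\varepsilon d))\Psi(G)$ for all $G$. Since $\Psi$ represents $p$, we get $\operatorname{dist}(p)=O(\varepsilon d)$. □

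## 4 Chaining for Complete Empirical Programs

### 4.1 Outline

Example 1 violates conglomerability. We now show that this is the only obstruction that grows without bound with the language.

In Sections 4.2 and 4.3, $p$ is $\varepsilon$-coherent and $\varepsilon$-conglomerable. Put
$$L=\lceil\log_2(1/\varepsilon)\rceil,\qquad\eta=\varepsilon\log_2L,$$
and write $a\sim b$ for $a=(1+O(\eta))b$. By (2), a partition into $L^{O(1)}$ parts is additive up to $\sim$, for every gauge.

Longer partitions are measured against a *ruler* made of many sets of nearly equal size. Conglomerability lets us add any number of comparisons without accumulating error, provided that they all have the same ratio. The main difficulty is that the parts have unrelated sizes. We overcome it by finding many groups of only $O(L)$ parts whose sizes agree to within a factor $1+\varepsilon$.

### 4.2 Comparing and Grouping Classes

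**Lemma 6** Let $A_1,\dots,A_n,B_1,\dots,B_n$ be pairwise disjoint and nonempty, and let $1/4\le c\le4$. If $\Phi(A_i)\le c\,\Phi(B_i)$ for all $i$, then
$$\Phi\Bigl(\bigcup_iA_i\Bigr)\le(1+O(\varepsilon))\,c\,\Phi\Bigl(\bigcup_iB_i\Bigr).$$

**Proof** For disjoint nonempty $A$ and $B$ we have
$$p(A|A\cup B)=\frac{\Phi(A)}{\Phi(A)+\Phi(B)}+O(\varepsilon).$$
Thus $p(A_i|A_i\cup B_i)\le c/(1+c)+O(\varepsilon)$ for all $i$. Conglomerability gives the same bound for the two unions, and the displayed formula converts it back to sizes. □

**Lemma 7** Among any $n\ge1$ disjoint nonempty sets of the same level there are at least $n/L^3$ disjoint groups, each of at most $2L$ sets, whose unions have $\Phi$-sizes within a factor $1+\varepsilon$ of one another.

**Proof** If $n\le L^3$, a single set suffices. Otherwise let $l$ be the common level, $j=2L$ and $s=\lfloor n/j\rfloor$. Let $z(A)$ be $\Phi(A)/2^l\in[1,2)$, rounded down to a multiple of $2^{-L}$.

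Form $j$ disjoint blocks of $s$ sets each, and draw $X_i$ uniformly and independently from block $i$. Choose $J\subseteq\{1,\dots,j\}$ and a number $v$ to maximize
$$2^{|J|}\Pr\Bigl[\sum_{i\in J}z(X_i)=v\Bigr].$$
The sum over all blocks takes at most $j2^L<2^j$ values. So the maximum exceeds $1$, and $J\ne\emptyset$. Call a tuple indexed by $J$ *good* if its sum is $v$, and let $P$ be the probability of a good tuple. For $i\in J$ and a set $A$ in block $i$, maximality gives
$$\Pr[\text{good and }X_i=A]=\frac1s\Pr\Bigl[\sum_{i'\in J\setminus\{i\}}z(X_{i'})=v-z(A)\Bigr]\le\frac{2P}{s}.$$

Take a maximal collection of disjoint good tuples, say $t$ of them. Every good tuple shares a set with one of these, so $P\le tj\cdot2P/s$. Hence $t\ge s/(2j)\ge n/(16L^2)$.

By (2), the union of each good tuple has size $(1+O(\varepsilon\log L))\,2^lv$. Divide this range into $O(\log L)$ intervals whose endpoints have ratio at most $1+\varepsilon$. Since $L$ is large, one interval contains at least $n/L^3$ of the $t$ unions. □

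### 4.3 Construction of the Gauge

Let $w=\lceil5\log_2L\rceil$, and let $D_l$ be the set of types $x$ with $\operatorname{lev}(\{x\})<l$. Let $l_0$ be the least level of a singleton, and put
$$l_{i+1}=\max\{l_i+2w,\ \operatorname{lev}(D_{l_i})-w\}.$$
The *windows* are now the intervals $[l_i,l_{i+1}]$. By construction,
$$\operatorname{lev}(D_{l_i})\le l_{i+2}-w.\tag{6}$$
A window is *short* if its length is $2w$, and *long* otherwise. We define the gauge on one window after another, starting from $\omega_{l_0}=1$. On a short window it is constant.

Consider a long window, and write $l=l_i$. Gather the types in $D_l$ to level $l$, obtaining $n^*$ *chunks* of level $l$ and possibly a leftover. Since $2^{l+3w}\le\Phi(D_l)\le(n^*+1)2^{l+1}$, we have $n^*\ge3L^3$. Put $n=\lfloor n^*/(3L^3)\rfloor$.

Lemma 7 gives disjoint unions of chunks $Q_1,\dots,Q_{3n}$, which we call *units*. Their sizes lie in $[2^l,4L2^l]$ and within a factor $1+\varepsilon$ of one another. Define two *rulers*
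$$H_1=Q_1\cup\dots\cup Q_n,\qquad H_2=Q_{n+1}\cup\dots\cup Q_{2n},$$
and put $f(t)=\Phi(Q_1\cup\dots\cup Q_t)$ for $0\le t\le n$. The function $f$ is nondecreasing, $f(1)\le2^{l+w}$, and $f(t+1)\le f(t)+2f(1)$. We need three further facts.

**(a)** *The union of any $t$ units, $1\le t\le n$, has size $\approx f(t)$.*

There are $t$ units different from the given ones and from $Q_1,\dots,Q_t$. Compare both families with these, using Lemma 6 in both directions.

**(b)** *For $0\le t\le T\le n$ with $T\ge1$, we have $f(t)/f(T)=t/T+O(\varepsilon)$.*

Let $g(t)=f(t)/f(T)-t/T$ and $M=\max_{t\le T}|g(t)|$. By (a), $g(t+t')=g(t)+g(t')+O(\varepsilon)$ whenever $t+t'\le T$. Since $g(T)=0$, some $t\le T/2$ has $|g(t)|\ge M-O(\varepsilon)$. Then $M\ge|g(2t)|\ge2M-O(\varepsilon)$, as required.

In particular, $t/f(t)\approx t'/f(t')$ whenever $f(t)$ and $f(t')$ are positive and within a constant factor.

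**(c)** *Every set of level at most $l_{i+1}$ has size at most $f(n)/10$.*

Arrange the chunks and the leftover in $O(L^3)$ batches of at most $n$ sets, so that each batch is disjoint from one of the rulers. Each of these sets is at most twice as large as any unit. By Lemma 6 and (a), the union of a batch has size at most $3f(n)$. Hence $\Phi(D_l)=O(L^3)f(n)$, and
$$2^{l_{i+1}}\le2^{-w}\Phi(D_l)=O(L^{-2})f(n).$$

We can now define the gauge on the long window. For $l+w\le h\le l_{i+1}$, let $t_h$ be the least integer with $f(t_h)\ge2^h$. It exists by (c), and $f(t_h)\le3\cdot2^h$. Put
$$\omega_h=\kappa\,t_h/f(t_h),$$
and let the gauge be constant on $[l,l+w]$. The number $\kappa$ is fixed by the value already assigned to $\omega_l$.

By (b), consecutive values satisfy $\omega_{h+1}\approx\omega_h$. Also by (b), if $A$ has level in $[l+w,l_{i+1}]$, $1\le c\le3$ and $1\le t\le n$, then
$$\Phi(A)\approx cf(t)\quad\Longrightarrow\quad\Psi(A)\approx c\kappa t.\tag{7}$$

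**Definition 6** A set *fits* a window if the window is short, or if the set is disjoint from one of the window's two rulers. □

**Lemma 8** Let $G$ fit a window, and suppose that $G$ and all the parts $G_t$ of a partition of $G$ have levels in that window. Then $\sum_t\Psi(G_t)\sim\Psi(G)$.

**Proof** Suppose first that all parts are within $2w$ levels of their union. If there are $a$ parts, (2) gives $a(2a)^{-O(\varepsilon)}\le2^{2w+1}$. Thus $a=L^{O(1)}$, and the conclusion follows from (2). This covers short windows.

For a long window, use the notation above and gather the parts of level below $l+w$ to level $l+w$. The first paragraph applies to each group, and the leftover can be split off using the defect bound. We may therefore assume that all parts have level at least $l+w$.

Call a family $\mathcal K$ of disjoint subsets of $G$, each of level at least $l+w$, *matched* if there are one number $c\in[1,3]$ and integers $1\le t_A\le n$ with $\Phi(A)\approx cf(t_A)$ for all $A\in\mathcal K$. We claim that a matched family satisfies
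$$\sum_{A\in\mathcal K}\Psi(A)\approx\Psi\Bigl(\bigcup\mathcal K\Bigr).\tag{8}$$

Consider a nonempty subfamily whose total $T=\sum t_A$ is at most $n$. From a ruler disjoint from $G$, allot $t_A$ units to each member $A$, using no unit twice. By (a) and Lemma 6, the union of the subfamily has size $\approx cf(T)$. By (b) and (c), this forces $T\le n/2$.

In particular, every $t_A$ is at most $n/2$. Adding members one at a time, we see that the total never exceeds $n/2$. The comparison therefore applies to all of $\mathcal K$ at once, and (7) gives (8).

It remains to divide the parts into few matched families. The parts of level at least $l+w+L$ form one such family, with $c=1$. Indeed, for such a part $A$, let $t_A$ be the largest integer with $f(t_A)\le\Phi(A)$. Then $t_A<n$ by (c), and $\Phi(A)-f(t_A)\le2f(1)\le2\varepsilon\Phi(A)$.

Now fix one of the $L$ remaining levels. Apply Lemma 7 repeatedly to the unused parts of this level, until none is left. The unions of the groups found in one round form a matched family. To see this, let $y$ be their least size, let $t$ be the largest integer with $f(t)\le y$, and take $c=y/f(t)\in[1,3]$.

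Let $K_s$ be the union of all parts used in round $s$. Each group has at most $2L$ parts, so (2) and (8) give
$$\Psi(K_s)\sim\sum_{G_t\subseteq K_s}\Psi(G_t).$$
Every round uses at least a fraction $L^{-3}$ of the remaining parts, and parts of the same level have $\Psi$-sizes within a factor $2$. Hence the mean of $s$, weighted by $\Psi(K_s)$, is $O(L^3)$. By (2), merging the sets $K_s$ changes the total by a factor $1+O(\eta)$.

Do this for each of the $L$ levels. At most $L+1$ sets remain, and a last use of (2) completes the proof. □

### 4.4 The Stability Theorem

**Theorem 2** Let $N\ge4$, and let $\varepsilon>0$ be smaller than a suitable absolute constant. The supremum of $\operatorname{dist}(p)$ over all $\varepsilon$-coherent, $\varepsilon$-conglomerable tables on $N$ types is
$$\Theta\bigl(\varepsilon\min\{\log N,\ \log\log(1/\varepsilon)\}\bigr).$$
The lower bound is attained by tables that are $0$-conglomerable and $(3,\varepsilon/4)$-consistent.

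**Proof** *Upper bound.* By Lemma 2 and (2), the population $x\mapsto\Phi(\{x\})$ gives the bound $O(\varepsilon\log N)$. For the other bound, use the gauge of Section 4.3. Put $\mu(x)=\Psi(\{x\})$ and
$$E=\max_{G\ne\emptyset}|\mu(G)/\Psi(G)-1|.$$
Since $\Psi$ represents $p$, it suffices to prove that $E=O(\eta)$.

Let $l_i\le\operatorname{lev}(G)<l_{i+1}$. Put $G'=G\cap D_{l_{i-2}}$ if $i\ge2$, and $G'=\emptyset$ otherwise. By (6) and Lemma 3, $\Psi(G')\le\Psi(G)/2$.

The types in $G''=G\setminus G'$ have levels in windows $i-2$, $i-1$ and $i$, where negative indices are ignored. Split $G''$ according to membership in the first ruler of each long window among these. This gives at most eight pieces, each of which fits all of these windows.

Partition a piece into singletons. Gather the parts of level below $l_{i-1}$ to level $l_{i-1}$, and set the leftover aside. Do the same for $l_i$. Then merge all the parts that have not been set aside. Lemma 8 applies to every merger, so each of the three stages changes the total by a factor $1+O(\eta)$.

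At most three sets remain from each piece, so (2) gives $\mu(G'')\sim\Psi(G'')$. Together with $\Psi(G)\approx\Psi(G')+\Psi(G'')$, this yields
$$|\mu(G)-\Psi(G)|\le O(\eta)\Psi(G)+E\,\Psi(G')\le\bigl(O(\eta)+E/2\bigr)\Psi(G).$$
Taking the maximum over $G$ gives $E=O(\eta)$.

*Lower bound.* Suppose first that $N\le\frac14\log_2(1/\varepsilon)$, and put $\theta=5^{-N}/4$. There are base weights $b(x)\in[1,2]$ such that
$$|b(A_1)b(C_2)-b(A_2)b(C_1)|\ge\theta\tag{9}$$
for all pairwise disjoint $A_1,C_1,A_2,C_2$ with $A_1$ and $C_2$ nonempty. To see this, choose the weights independently and uniformly. The expression in (9) is affine in the weight of a type in $A_1$, with slope at least $1$. Each of the at most $5^N$ conditions thus fails with probability at most $2\theta$.

Let $p$ be the tilted table with these weights and $\delta=\varepsilon/20$. By Lemma 4, it is $(3,0.21\varepsilon)$-consistent, and its distance is at least a constant times $\varepsilon\log N$.

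To check conglomerability, take a nontrivial entry $(A|B)$ and a partition of $B$ with at least two parts. There are distinct parts $B_1,B_2$ such that $B_1$ meets $A$ and $B_2$ meets $B\setminus A$. By (9), the $b$-frequencies of $A$ in these two parts differ by at least $\theta/(2N)^2$.

The number $b(A|B)$ is an average of the frequencies in the parts, with weights at least $1/(2N)$. It therefore lies at least $\theta/(2N)^3$ away from both the largest and the smallest of them. Since $5^N\le\varepsilon^{-0.6}$, this margin exceeds $2\delta\ln N$. By part 2 of Lemma 4, $p$ is $0$-conglomerable.

For larger $N$, carry out the construction on a subset $\Omega'$ of $\lfloor\frac14\log_2(1/\varepsilon)\rfloor$ types. Give $(A|B)$ the value of $(A\cap\Omega'|B\cap\Omega')$ if $B$ meets $\Omega'$, and the value $|A|/|B|$ otherwise. This preserves exact conglomerability and does not decrease the distance. Giving the new types equal and sufficiently small weights shows that the table is $(3,\varepsilon/4)$-consistent, and hence $\varepsilon$-coherent. □

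The upper bound holds for every finite $N$, so it extends to infinite languages.

**Corollary 1** Let $\varepsilon$ be sufficiently small, and let $p$ be a table on an arbitrary Boolean algebra that is $\varepsilon$-coherent and $\varepsilon$-conglomerable for finite partitions. Then $p$ is uniformly within $O(\varepsilon\log\log(1/\varepsilon))$ of a table that satisfies the sum and product rules exactly.

**Proof** For each finite subalgebra, consider the tables that satisfy both rules exactly on that subalgebra and lie within the stated distance of $p$ there. These sets are closed in the compact space of all tables. By Theorem 2 they have the finite intersection property. □

### 4.5 A Procedure for Consistency Checking

Conglomerability concerns partitions of every length. For intervals, however, it can be enforced by chaining with two premises.

**Algorithm 1** The input is a complete program with rational endpoints.

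1. Look for an entry $(A|B)$ and a partition $B_1,B_2$ of $B$ such that $I(A|B)$ is not contained in the convex hull of $I(A\cap B_1|B_1)\cup I(A\cap B_2|B_2)$. If there is none, go to Step 3.

2. Intersect $I(A|B)$ with that hull. If the result is empty, reject. Otherwise return to Step 1.

3. Reject if some three of the current clauses are satisfied by no common population. Otherwise accept. □

**Theorem 3** Let $\varepsilon$ be sufficiently small. Algorithm 1 halts on every complete program of width $\varepsilon$. If it rejects, no population satisfies the program. If it accepts, some population has every frequency within $O(\varepsilon\log\log(1/\varepsilon))$ of the corresponding input interval. This order of error is best possible whenever $N\ge\log_2(1/\varepsilon)$.

**Proof** Intervals only shrink, and every endpoint is an endpoint of the input. Step 3 consists of finitely many linear feasibility problems in variables $\mu(x)\ge1$. Hence the algorithm halts. In a population, the frequency in a disjoint union is an average of the frequencies in its parts, so rejection is sound.

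Suppose that the algorithm accepts, and let $p$ consist of the midpoints of the final intervals. By Step 3, $p$ is $(3,\varepsilon/2)$-consistent. By induction on the number of parts, $I(A|B)$ lies in the convex hull of the intervals $I(A\cap B_i|B_i)$, for every partition of $B$. Thus $p$ is $\varepsilon/2$-conglomerable, and Theorem 2 applies with $2\varepsilon$ in place of $\varepsilon$.

For optimality, take the table $p$ from the lower bound of Theorem 2. Give each nontrivial entry the interval $[p-\varepsilon/4,\,p+\varepsilon/4]\cap[0,1]$, rounded outwards to a common fine rational grid. Exact conglomerability means that Step 1 finds nothing, and Step 3 accepts. Every population misses some interval by at least $\operatorname{dist}(p)-\varepsilon$. □

## 5 Related Work

The language, and the idea of compiling a program over all complex predicates, are due to Ng and Subrahmanian [1]. Their chaining algorithm also forms disjunctions of bodies, though by a different rule, and our proofs do not use their completeness statements. Haddawy and Frisch [2] asked whether convergent local rules can be made complete. Amarger, Dubois and Prade [3] studied the propagation of intervals. Lukasiewicz [4] showed that rules with boundedly many premises are globally incomplete over conjunctive events. These works seek exact bounds from partial information. We assume complete information and measure the distance from a model.

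The closest mathematical result is the theorem of Kalton and Roberts [5], which concerns one unconditional set function. Our proofs do not rely on it. The exact theory of conditional probability spaces goes back to Rényi [6] and Császár [7], and Example 2 is an instance of the cyclic obstruction known from that theory. Conglomerability is de Finetti's notion [8].

The tilted tables adapt the logarithmic quasi-linear maps of Ribe [9] and of Kalton and Peck [10]. Set functions with upper and lower estimates resembling (1) were studied by Kalton and Montgomery-Smith [11]. The passage to a power in Lemma 2 is the Aoki–Rolewicz device. Several other ingredients are classical:

- the choice of $T$ in Lemma 2 is Landau's argument for tournaments [12];
- Lemma 7 adapts the Erdős–Rado sunflower argument [13];
- the rulers are approximate versions of the standard sequences of measurement theory [14];
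- fact (b) uses Hyers' doubling argument [15].

We know of no earlier proof of either rate in Theorems 1 and 2.

## 6 Conclusions

For complete empirical programs with narrow intervals, we have determined up to constant factors what two kinds of local reasoning certify. Checks on $r$ entries lose a factor $\log N/\log r$. Chaining over disjoint reference classes, followed by checks on triples, loses a factor $\log\log(1/\varepsilon)$ in the worst case, whatever the size of the language.

These are results about accuracy, and we make no claim about running time, since a complete program has $3^N-1$ entries. They also do not cover programs that leave some intervals wide. It would be useful to know which smaller families of reference classes still admit a bound independent of $N$. Example 2 shows that, under coherence and conglomerability, conjunctions alone do not.
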